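# Exponential complexity of a derivative-free inexact restoration filter algorithm with probabilistic models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the derivative-free inexact restoration filter algorithm of Ferreira, Karas, Sachine and Sobral when each trust-region model is accurate only with probability $p$, conditionally on the past. We consider the flat and the slanting filter, with a single radius that is reset at every iteration. Assume Lipschitz continuous derivatives, bounded iterates and model Hessians, and that every iteration is completed. Then, for every $p>0$, global convergence holds almost surely, and for small $\epsilon$ at most $\exp(\epsilon^{-a})$ iterations are needed to reach accuracy $\epsilon$, where $a$ depends on $p$, the problem and the parameters. Our main result is that this bound cannot be improved. For every $p<1$ and every $a>0$ we construct a quadratic problem on a sphere in $\mathbb R^3$, with a nondegenerate minimizer, and history-dependent linear models, each exact with probability at least $p$. Almost surely, the algorithm then needs at least $\exp(\epsilon^{-a})$ iterations for all small $\epsilon$. With exact models it converges linearly on the same problem.

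**Keywords:** derivative-free optimization; inexact restoration; filter methods; probabilistic models; worst-case complexity

**AMS Subject Classification:** 65K05; 90C30; 90C56; 90C60

## 1 Introduction

This work concerns the number of iterations that a derivative-free filter method needs to solve

$$\text{minimize } f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0,\tag{1}$$

when its models of $f:\mathbb R^n\to\mathbb R$ are occasionally wrong. The derivatives of the constraints are available to the method, and those of $f$ are not.

Filters were introduced by Fletcher and Leyffer [10], and the slanting variant was analyzed in [6]. They were combined with inexact restoration in [11, 13, 15], and derivative-free versions appeared in [7, 9]. Ferreira, Karas, Sachine and Sobral [9] proved that their algorithm has a stationary accumulation point, and that with the slanting filter all accumulation points are stationary. They allow any construction of the models, provided that *every* model has an accurate gradient. We ask how far this requirement can be relaxed.

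The usual relaxation is due to Bandeira, Scheinberg and Vicente [1]. Each model is accurate with probability at least $p$, given the past, and is arbitrary otherwise. Without constraints this costs little. Trust-region methods converge almost surely for $p\ge1/2$ [1], and for $p>1/2$ they keep the complexity $O(\epsilon^{-2})$ with high probability [12]; see also [2, 4, 5]. Merit functions have been used with random models in inexact restoration for noisy unconstrained problems [14], and in a trust-region method with equality constraints [8]. Complexity bounds for deterministic inexact restoration with a merit function are given in [3]. We know of no published complexity result for a filter method with probabilistic models.

We show that the filter behaves very differently. We take the algorithm of [9] with its two radii equal and with a fixed initial radius, both admissible choices there. Let $T_\epsilon$ be the number of iterations needed to reach accuracy $\epsilon$. The following results hold for both filter rules.

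- Under Assumptions A1–A4 below, and for any $p>0$, almost surely every accumulation point is feasible and stationary (Theorem 3.7).
- Under the same assumptions **there is an exponent $a$** such that, almost surely, $T_\epsilon\le\exp(\epsilon^{-a})$ for all small $\epsilon$ (Theorem 4.1).
- For any $p<1$, any parameters of the algorithm and **every exponent $a$**, there are a quadratic problem on a sphere and history-dependent models satisfying A1–A4 such that, almost surely, $T_\epsilon\ge\exp(\epsilon^{-a})$ for all small $\epsilon$ (Theorem 5.5).

In the example, the restoration and the trust-region subproblems are solved exactly, and exact models would give $T_\epsilon=O(\log(1/\epsilon))$. So an arbitrarily small probability of model failure can turn linear convergence into a rate slower than any prescribed power of $1/\log k$.

The cause is the memory of the filter. An entry with infeasibility about $\rho^2$ limits steps to length about $\rho$ wherever the objective is well above its own. The algorithm is then slow enough for a long run of wrong models to occur, which creates an entry with the stricter limit $\rho^{1+\kappa}$. A long step, followed by restoration, lifts the objective above the new entry, and the process repeats. The filter allows a number of lifts of order $\log(1/\epsilon)$, and this gives both bounds.

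Section 2 states the algorithm and the assumptions. Section 3 proves global convergence, Section 4 gives the upper bound, and Section 5 constructs the example. Section 6 concludes.

## 2 The algorithm

All norms are Euclidean. The infeasibility measure is $h(x)=\|c^+(x)\|$, where $c_i^+=c_i$ for $i\in\mathcal E$ and $c_i^+=\max\{0,c_i\}$ for $i\in\mathcal I$. Define

$$\mathcal L(z)=\{z+d\mid Jc_{\mathcal E}(z)d=0,\ c_{\mathcal I}(z)+Jc_{\mathcal I}(z)d\le c^+_{\mathcal I}(z)\},\qquad \chi(z)=\|\mathcal P_{\mathcal L(z)}(z-\nabla f(z))-z\|,$$

where $\mathcal P$ denotes orthogonal projection. As in [9], a feasible point $\bar x$ is *stationary* if $\liminf_{x\to\bar x}\chi(x)=0$.

Write $f^k=f(x^k)$ and $h^k=h(x^k)$. The region forbidden by $x^j$ is

$$\mathcal R_j=\{x\mid f(x)\ge f^j-\alpha h^j,\ h(x)\ge(1-\alpha)h^j\}$$

for the flat filter, and

$$\mathcal R_j=\{x\mid f(x)+\alpha h(x)\ge f^j,\ h(x)\ge(1-\alpha)h^j\}$$

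for the slanting filter.

**Algorithm 1**

Given $x^0$, $\alpha,\eta\in(0,1)$, $\xi\in(0,1]$ and $\beta,\mu,\Delta>0$, set $J=\emptyset$. For $k=0,1,\dots$, let $\widehat{\mathcal F}_k=\bigcup_{j\in J\cup\{k\}}\mathcal R_j$ and do the following.

1. *Feasibility phase.* If $h^k=0$, set $z^k=x^k$. Otherwise compute $z^k\notin\widehat{\mathcal F}_k$ with $h(z^k)<(1-\alpha)h^k$ and $\|z^k-x^k\|\le\beta h^k$.
2. *Optimality phase.* For $\delta=\Delta,\Delta/2,\Delta/4,\dots$, until a step is accepted:
   - Build a quadratic model of $f$ at $z^k$, with gradient $g$ and Hessian $B$. Set $\pi=\|\mathcal P_{\mathcal L(z^k)}(z^k-g)-z^k\|$.
   - If $\delta\le\mu\pi$ (*criticality test*), compute a trial point $z^k+d\in\mathcal L(z^k)$ with $\|d\|\le\delta$ and
   $$\mathrm{pred}:=-g^Td-\tfrac12d^TBd\ \ge\ \xi\pi\min\{\pi/(1+\|B\|),\delta\}.$$
   - Accept the trial point if $\mathrm{ared}:=f(z^k)-f(z^k+d)>\eta\,\mathrm{pred}$ (*ratio test*) and $z^k+d\notin\widehat{\mathcal F}_k$. In this case set $x^{k+1}=z^k+d$ and $\delta_k=\delta$.
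3. *Filter update.* If $f^{k+1}\ge f^k$, add $k$ to $J$ and call $k$ an *entry*.

This is [9, Algorithm 1] with $\Delta_{k_0}=\Delta$ and $\Delta_{k_j}=\delta_{k_j}$. We omit its stopping test, to which we return at the end of Section 5. We make the following assumptions.

**A1** *The iterates, restored points and trial points lie in a fixed convex compact set $X$, on which $f$ and the $c_i$ have gradients that are Lipschitz continuous with constant $L$.*

**A2** *All model Hessians satisfy $\|B\|\le\gamma$.*

**A3** *There are $\sigma>0$ and $p\in(0,1)$ such that each model is accurate, meaning $\|g-\nabla f(z^k)\|\le\sigma\delta$, with probability at least $p$, conditionally on everything generated before it.*

**A4** *Almost surely both phases terminate at every iteration.*

Assumption A3 replaces the deterministic accuracy requirement of [9], whose convergence analysis also assumes infinite sequences. We measure complexity by

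$$T_\epsilon=\min\{k\mid h(z^k)\le\epsilon^2,\ \chi(z^k)\le\epsilon\}.$$

We write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation conditioned on everything generated up to and including $z^k$.

Put $\bar\alpha=\alpha/(1-\alpha)$. Both filter rules satisfy

$$x\in\mathcal R_j\ \Longrightarrow\ h(x)\ge(1-\alpha)h^j\ \text{ and }\ f(x)+\bar\alpha h(x)\ge f^j.\tag{2}$$

If $j<k$, and either $j$ is an entry or $k=j+1$, then $x^k\notin\mathcal R_j$. For both rules this gives

$$h^k<(1-\alpha)h^j\quad\text{or}\quad f^k<f^j-\alpha(1-\alpha)h^j.\tag{3}$$

In particular, every entry $j$ has $h^j>0$.

## 3 Global convergence

Assumptions A1–A4 hold in this section and the next. Constants $C,C_1,C_2,\dots$ are positive and depend only on the problem, the parameters and the data in A1–A3. The value of $C$ may change from line to line.

By Taylor's theorem and the restoration condition, there are $C_1>0$ and $C_2\ge1$ such that

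$$h(z^k+d)\le h(z^k)+C_1\delta^2,\qquad |f(z^k)-f^k|\le C_2h^k\tag{4}$$

for every trial step. An accepted step has $\pi\ge\delta_k/\mu$. So, whether or not its model is accurate,

$$f(z^k)-f^{k+1}\ge C_3\delta_k^2.\tag{5}$$

Accurate models give a larger decrease.

**Lemma 3.1** *There is $C_4$ such that, if $\chi(z^k)\ge\epsilon$, the model is accurate and $\delta\le C_4\epsilon$, then the criticality and ratio tests are passed and $\mathrm{ared}\ge C_4\epsilon\delta$.*

*Proof.* Projections are nonexpansive, so $\pi\ge\epsilon-\sigma\delta$. For small $C_4$ we obtain $\pi\ge\epsilon/2$, $\delta\le\mu\pi$ and $\mathrm{pred}\ge\xi\epsilon\delta/2$. Also $|\mathrm{ared}-\mathrm{pred}|\le(\sigma+(L+\gamma)/2)\delta^2$, which is less than $(1-\eta)\mathrm{pred}$ for small $C_4$. Finally take $C_4\le\eta\xi/2$. □

We call $b\le k$ a *base* of $k$ if $f^b\le f^i$ for all $b\le i\le k$. For $j\le k$, let $b(j,k)$ be the first index minimizing $f^i$ over $j\le i\le k$. It is a base of $k$. The next lemma limits the growth of the objective; estimates of this kind go back to [11].

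**Lemma 3.2** *Let $b$ be a base of $k$, and let $C_5=C_2/\alpha$. Then $h^k\le h^b$ and $f^k\le f^b+C_5h^b$. If $b<k$, then $b$ is an entry.*

*Proof.* We use induction on $k-b$, the case $b=k$ being trivial. If $b<k$, then $f^{b+1}\ge f^b$, so $b$ is an entry. Let $b'=b(b+1,k)$. By (4) and (5),
$$f^b\le f^{b'}\le f^{b+1}\le f^b+C_2h^b.$$
Hence (3) gives $h^{b'}<(1-\alpha)h^b$. By induction, $h^k\le h^{b'}$ and $f^k\le f^b+C_2h^b+C_5(1-\alpha)h^b=f^b+C_5h^b$. □

We say that an entry $j$ *straddles* $y\in\mathbb R$ if $f^j\le y\le f^j+C_5h^j$. The usual packing argument for filters shows that few entries straddle a given value.

**Lemma 3.3** *Let $0<u\le1/2$ and $y\in\mathbb R$.*

*(a) At most $C\log(1/u)$ entries with $h^j\ge u$ straddle $y$.*

*(b) At most $C\log(1/u)$ iterations satisfy $f^k\ge y$ and $f^{k+1}\le y-u$.*

*(c) At most $Cu^{-2}$ iterations satisfy $f^k-f^{k+1}\ge u$, and at most $Cu^{-2}$ entries satisfy $h^j\ge u$.*

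*Proof.* (a) Cover $[u,\max_Xh]$ by at most $C\log(1/u)$ intervals $[(1-\alpha)w,w]$. By (3), two entries with infeasibilities in the same interval have objective values more than $\alpha(1-\alpha)^2w$ apart. If they straddle $y$, these values lie in $[y-C_5w,y]$. So each interval contributes at most $C$ entries.

(b) Let $k<k'$ be consecutive iterations of this kind, and put $j=b(k+1,k')$. Then $f^j\le y-u<y\le f^{k'}$, so $k<j<k'$. By Lemma 3.2, $j$ is an entry that straddles $y$, and $h^j\ge u/C_5$. Now apply (a).

(c) A decrease by $u$ crosses an interval $[y-u/2,y]$ with $y$ a multiple of $u/2$. An entry with $h^j\ge u$ straddles a multiple of $u$. Since $f$ is bounded on $X$, only $C/u$ values of $y$ are needed. Apply (b) and (a). □

Feasibility in the limit does not depend on the quality of the models.

**Lemma 3.4** *The sequence $(h^k)$ tends to zero.*

*Proof.* Let $s_i$ be the supremum of $h^j$ over the entries $j\ge i$, or zero if there are none. By Lemma 3.3(c), $s_i\to0$. Lemma 3.2 applied to $b(i,k)$ gives $f^k\le f^i+C_5s_i$ for all $k\ge i$. Therefore $(f^k)$ converges.

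If $h^{k+1}\ge(1-\alpha)h^k$, then (3) gives $h^k\le C(f^k-f^{k+1})$. By (4) and (5), the same kind of bound holds for $\delta_k^2$, and then for $h^{k+1}$. Thus in all cases
$$h^{k+1}\le\max\{(1-\alpha)h^k,\ C|f^k-f^{k+1}|\},$$
which implies the result. □

Set
$$D=C_2+C_5+1,\quad C_6=\sqrt{\alpha(1-\alpha)/C_1},\quad C_7=3(D+\bar\alpha)/C_4,\quad C_8=\max\{C_6,\sqrt{D/C_3}\}.$$
Fix a constant $\theta\in(0,1/2]$ such that

$$C_8\sqrt\theta\le\min\{\Delta,\ C_4,\ C_4/(3\bar\alpha C_1)\},\qquad 2C_7\sqrt\theta\le C_6.\tag{6}$$

Given $\epsilon\in(0,1]$, put $\tau=\theta\epsilon^2$, and call $k$ *small* if $h^k<\tau$. We use a truncated form of the filter slack of [11, 15]:

$$H_k=\min\big(\{\tau\}\cup\{h^j\mid j<k\text{ is an entry and }f^j\le f^k\}\big)>0.$$

By (3), $h^k<H_k$ whenever $k$ is small. Moreover,

$$H_{b(j,k)}\ge H_j.\tag{7}$$

Indeed, let $b=b(j,k)$. An entry $i<b$ with $f^i\le f^b$ must have $i<j$, because $b$ is the first minimizer, and it has $f^i\le f^j$.

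The slack at a base determines a range of radii that the filter cannot block.

**Lemma 3.5** *Let $\chi(z^k)\ge\epsilon$, and let $b$ be a small base of $k$. If an accurate model is built for a radius with*
$$C_7h^b/\epsilon\le\delta\le C_6\sqrt{H_b},$$
*then its step is accepted.*

*Proof.* By (6), Lemma 3.1 applies. Let $x$ be the trial point. Lemma 3.2 and (4) give

$$f(z^k)\le f^b+(D-1)h^b,\qquad h(x)\le(1-\alpha)h^b+C_1\delta^2.\tag{8}$$

Consequently,
$$f(x)+\bar\alpha h(x)\le f^b+(D+\bar\alpha)h^b+\bar\alpha C_1\delta^2-C_4\epsilon\delta\le f^b-C_4\epsilon\delta/3.$$
By (2), $x\notin\mathcal R_j$ whenever $f^j\ge f^b$. This covers all $j$ with $b\le j\le k$.

Any remaining entry has $j<b$ and $f^j<f^b$. Thus $h^j\ge H_b$ and, by (3), $h^b<(1-\alpha)h^j$. Then (8) gives
$$h(x)<(1-\alpha)^2h^j+\alpha(1-\alpha)h^j=(1-\alpha)h^j,$$
so again $x\notin\mathcal R_j$. □

For small $k$, define $Y_k=\log(H_k/h^k)$ if $k$ is an entry, and $Y_k=0$ otherwise. This nonnegative quantity measures how much iteration $k$ tightens the filter. The next lemma is where A3 is used.

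**Lemma 3.6** *There are constants $p_0,\lambda>0$ with the following property. If $\chi(z^k)\ge\epsilon$ and $b$ is a small base of $k$, determined by the past, then*
$$\mathbb P_k\big(f^{k+1}\le f^b-H_b\big)\ge p_0,\qquad \mathbb E_k\,e^{\lambda Y_k}\le1+p_0/2.$$

*Proof.* Put $H=H_b$. The interval $I=(C_6\sqrt H/2,\ C_8\sqrt H]$ contains at most $N=2+\log_2(C_8/C_6)$ radii. With probability at least $p_0=p^N$, no inaccurate model is built for a radius in $I$. Suppose this happens.

By (6), every $\delta\in I$ satisfies $\delta\le C_4\epsilon$ and $\epsilon\delta\ge C_7H$. So Lemma 3.5 applies to the smallest radius in $I$, and either $\delta_k\in I$ or $\delta_k>C_8\sqrt H$. Using Lemma 3.1 in the first case and (5) in the second, we get $f(z^k)-f^{k+1}\ge DH$. Together with (8), this proves the first inequality.

For the second inequality, note that $k$ is small by Lemma 3.2, and that it is a base of itself. If $k$ is an entry, then $h^k>0$, and (4) and (5) give $C_3\delta_k^2\le C_2h^k$. Hence $\delta_k<C_8\sqrt{h^k}$. Also $C_7h^k/\epsilon\le C_8\sqrt{h^k}$ by (6).

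By Lemma 3.5, all models with radii in $[C_8\sqrt{h^k},C_6\sqrt{H_k}]$ were therefore built and inaccurate. There are at least $\frac12\log_2(H_k/h^k)-C$ such radii. Since $h^k$ and $H_k$ are determined by the past,
$$\mathbb P_k(Y_k>t)\le Ce^{-\lambda_0t}\quad(t\ge0),\qquad \lambda_0=\tfrac12\log_2\frac1{1-p}.$$
So $\mathbb E_ke^{\lambda Y_k}\le1+C\lambda/(\lambda_0-\lambda)$ for $0<\lambda<\lambda_0$, and it suffices to take $\lambda$ small. □

We can now prove global convergence.

**Theorem 3.7** *Assume A1–A4. For either filter rule, $h^k\to0$ and $\chi(z^k)\to0$ almost surely. In particular, every accumulation point of $(x^k)$ is feasible and stationary.*

*Proof.* Fix $\epsilon\in(0,1]$ and $j$. Consider the event that all $k\ge j$ are small and $\chi(z^k)\ge\epsilon$ infinitely often. By Lemma 3.6 and (7), whenever $b(j,k)$ is small and $\chi(z^k)\ge\epsilon$, iteration $k$ lowers $\min_{j\le i\le k}f^i$ by at least $H_j$ with conditional probability at least $p_0$.

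Lévy's form of the Borel–Cantelli lemma [16, §12.15] states that adapted events occur infinitely often, almost surely, where their conditional probabilities have an infinite sum. Since $f$ is bounded on $X$, our event has probability zero. Taking a countable union over $j$ and $\epsilon$, and using Lemma 3.4, gives $\chi(z^k)\to0$. The last statement follows from $\|z^k-x^k\|\le\beta h^k$. □

## 4 An upper bound on the number of iterations

To obtain a rate, we must control how small the slack can become.

**Theorem 4.1** *Assume A1–A4. For either filter rule there is a constant $a$ such that*
$$\mathbb P\big(T_\epsilon>\exp(\epsilon^{-a})\big)\le C\epsilon^2$$
*for all small $\epsilon$. Moreover, almost surely $T_\epsilon\le\exp(\epsilon^{-2a})$ for all sufficiently small $\epsilon$.*

*Proof.* Let $S$ be the set of small $k<T_\epsilon$. Every $k\in S$ has $\chi(z^k)>\epsilon$. Lemma 3.6 with $b=k$ and Lemma 3.3(c) give

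$$\mathbb E\,\#\{k\in S\mid H_k\ge u\}\le Cu^{-2}\qquad(0<u\le\tau).\tag{9}$$

*Step 1: tightening after a given iteration.* For $j\in S$, define
$$S_j=\{k\in S\mid k\ge j,\ f^k\ge f^j,\ b(j,k)\text{ is small}\}.$$
Note that $j\in S_j$. Call $k\in S_j$ an *escape* if $f^{k+1}\le f^j-H_j$.

By Lemma 3.6 and (7), each $k\in S_j$ is an escape with conditional probability at least $p_0$. By Lemma 3.3(b), there are at most $C\log(1/H_j)$ escapes. An escape is not an entry, so it has $Y_k=0$.

Let $W_k=1/2$ for an escape, and $W_k=e^{\lambda Y_k}$ for the other $k\in S_j$. Then
$$\mathbb E_kW_k=\mathbb E_ke^{\lambda Y_k}-\tfrac12\mathbb P_k(k\text{ is an escape})\le1.$$
The partial products of the $W_k$ thus form a nonnegative supermartingale. By Fatou's lemma and the bound on the number of escapes,
$$\mathbb E_j\exp\Big(\lambda\sum_{k\in S_j}Y_k\Big)\le H_j^{-C}.$$
By Markov's inequality, there is a constant $K$ such that

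$$\sum_{k\in S_j}Y_k\le K\log(1/H_j)\tag{10}$$

fails with $\mathbb P_j$-probability at most $H_j^3$. Summing over dyadic ranges of $H_j$ and using (9), the probability that (10) fails for some $j\in S$ is at most
$$\mathbb E\sum_{j\in S}H_j^3\le C\sum_{i\ge0}(2^{-i}\tau)^3(2^{-i-1}\tau)^{-2}\le C\tau.$$

*Step 2: a lower bound on the slack.* Suppose that (10) holds for all $j\in S$, and let $k\in S$. If $H_k<\tau$, the minimum defining $H_k$ is attained at an earlier entry, which also lies in $S$. Repeating this produces a chain $k_0<\dots<k_s=k$ in $S$ with
$$H_{k_0}=\tau,\qquad H_{k_{i+1}}=h^{k_i},\qquad f^{k_0}\le\dots\le f^{k_s},$$
in which $k_0,\dots,k_{s-1}$ are entries. In particular,
$$\log(1/H_{k_{i+1}})=\log(1/H_{k_i})+Y_{k_i}.$$

Split the chain into blocks. A block starts at some $j$ and contains the following members for as long as they lie in $S_j$. By (10), passing through one block multiplies $\log(1/H)$ by at most $1+K$.

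If consecutive blocks start at $j$ and $j'$, then $b=b(j,j')$ is not small. Hence $j<b<j'$, and $b$ is an entry. Since $h^b\ge\tau>h^{k_0}$, (3) and Lemma 3.2 give
$$f^b<f^{k_0}\le f^{j'}\le f^b+C_5h^b.$$
So $b$ straddles $f^{k_0}$. By Lemma 3.3(a), there are at most $C\log(1/\tau)$ blocks. Therefore
$$\log(1/H_k)\le(1+K)^{C\log(1/\tau)}\log(1/\tau)\le\epsilon^{-a_1}$$
for a constant $a_1>0$ and all small $\epsilon$.

*Step 3: counting iterations.* Put $v=\exp(-\epsilon^{-a_1})$. By Step 2, (9) and Markov's inequality, $\#S\le v^{-3}$ with probability at least $1-C\tau-Cv$.

Every other $k<T_\epsilon$ has $h^k\ge\tau$. By (3), it either lowers $f$ by $\alpha(1-\alpha)\tau$ or has $h^{k+1}<(1-\alpha)h^k$. The first case occurs at most $C\tau^{-2}$ times. The second occurs at most $C\log(1/\tau)$ times in a row. Hence
$$T_\epsilon\le C(v^{-3}+\tau^{-2})\log(1/\tau),$$
which proves the first statement with $a=a_1+1$. The second follows from the Borel–Cantelli lemma along $\epsilon=2^{-i}$, because $T_\epsilon$ is monotone in $\epsilon$. □

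The exponential arises only from iterates that are not small. Excluding them by an upper bound on the infeasibility, a device already present in [10], restores the unconstrained order of complexity.

**Proposition 4.2** *Let $\tau=\theta\epsilon^2$ with $\theta$ as in (6). Suppose that $h(x^0)<\tau$ and that Algorithm 1 also rejects all trial points with $h\ge\tau$. If A1–A4 hold, then $\mathbb E\,T_\epsilon\le(f^0-\min_Xf)/(p_0\theta\epsilon^2)$.*

*Proof.* The trial point in Lemma 3.5 has $h(x)<\tau$ by (8), so Lemmas 3.5 and 3.6 remain valid. All iterations are small, and $H_{b(0,k)}\ge H_0=\tau$. Thus each $k<T_\epsilon$ lowers $\min_{i\le k}f^i$ by $\tau$ with conditional probability at least $p_0$. Take expectations. □

## 5 Sharpness of the upper bound

Let $M$ be a positive integer and $\nu=1/(200M)$. Consider the problem in $\mathbb R^3$

$$\text{minimize } 1-x_3-\frac{\|x\|^2-1}{\nu}\quad\text{subject to}\quad\nu(\|x\|^2-1)=0,\tag{11}$$

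with $x^0=(1,0,0)$. Its unique minimizer is $e_3=(0,0,1)$. There the constraint gradient is nonzero and the Hessian of the Lagrangian is the identity.

For now, assume that $\mu=\nu$, $\beta\ge1/\nu$ and $\Delta$ is a power of two. Theorem 5.5 removes these restrictions by scaling. We use linear models, solve the trust-region subproblems exactly, and restore by orthogonal projection, $z^k=x^k/\|x^k\|$.

### 5.1 Steps and models

Let $z\ne e_3$ be a restored point with $z_3\ge0$. Write $\varphi=f(z)=1-z_3$ and $\chi=\chi(z)$. Then $\chi^2=\varphi(2-\varphi)$, so $\varphi\le\chi^2\le2\varphi$.

Take a step $d\perp z$ with $\|d\|=\delta$ and $d_3\ge0$. Put $x=z+d$, and let $\varphi^+$ be the objective value after restoring $x$. Since $\|x\|^2=1+\delta^2$, we have

$$h(x)=\nu\delta^2,\qquad f(x)=\varphi-d_3-\delta^2/\nu,\qquad \varphi-d_3\le\varphi^+\le\varphi-d_3+\delta^2/2.\tag{12}$$

The restoration moves $x$ by at most $\delta^2/2\le\beta h(x)$. It yields a feasible point, which is not forbidden and stays in the upper hemisphere.

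Let $e$ be a unit vector orthogonal to $z$ and $e_3$. We use three models.

- The **exact** model has $g=\nabla f(z)$. It passes the criticality test if and only if $\delta\le\nu\chi$. Its step has $d_3=\chi\delta$ and passes the ratio test.
- The **lateral** model has $g=-\delta e/(\nu\sqrt\eta)$. Its step is $d=\delta e$, with $d_3=0$, and it passes both tests.
- The **void** model has $g=-2\delta e/(\nu\eta)$. It passes the criticality test, and its step $d=\delta e$ fails the ratio test.

Call a trial step *short* if $\delta\le\nu\chi$. All exact trial steps are short. By (12), a short step satisfies

$$f(x)\ge(1-4\nu)\varphi,\qquad f(x)-h(x)>0,\qquad|\varphi^+-\varphi|\le\chi\delta\le2\nu\varphi.\tag{13}$$

An exact step gives $\varphi^+\le\varphi-\chi\delta/2$, and a lateral step gives $\varphi^+\ge\varphi$. In particular, $\varphi$ remains positive.

Both filter rules satisfy

$$f(x)\ge f^j\ \text{ and }\ h(x)\ge h^j\ \Longrightarrow\ x\in\mathcal R_j,\tag{14}$$

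$$h(x)<(1-\alpha)h^j\ \text{ or }\ f(x)+h(x)<f^j-h^j\ \Longrightarrow\ x\notin\mathcal R_j.\tag{15}$$

By (15), exact steps of sufficiently small radius are accepted: use the second condition for $k=0$ and the first for $k>0$. In every iteration, the rules below use exact models for all sufficiently small radii. Thus A1, A2 and A4 hold.

We first check that the problem is easy when no model is wrong.

**Lemma 5.1** *If all models are exact, then $T_\epsilon=O(\log(1/\epsilon))$.*

*Proof.* The values $\varphi_k=f(z^k)$ decrease. By (12), $f^j-h^j\ge\varphi_k-3h^j/\nu^2$ for $j\le k$. If a trial point $x$ of radius $\delta$ lies in $\mathcal R_j$, then (12) and (15) give
$$\varphi_k-\chi\delta\ge f(x)+h(x)\ge\varphi_k-\frac{3\delta^2}{\nu(1-\alpha)}.$$
So radii below $\nu(1-\alpha)\chi/3$ are never blocked, and $\delta_k\ge\min\{\Delta,\nu(1-\alpha)\chi/6\}$. Since $\varphi_{k+1}\le\varphi_k-\chi\delta_k/2$ and $\varphi_k\le\chi^2\le1$, the convergence is linear. □

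### 5.2 The random models

Attach an independent coin to each pair consisting of an iteration and a radius. It shows heads with probability $p$, and then the model is exact. On tails, the model is chosen by one of the following routines, using only the past. Hence A3 holds. Fix $\omega=2^{-\ell}$, with $\ell$ a positive integer such that $\omega^2<1-\alpha$.

**Descend**$(u)$. Use exact models until $\varphi\le u$.

By Theorem 3.7 this routine ends almost surely. If it starts with $\varphi\ge u$, then by (13) it ends with $(1-2\nu)u\le\varphi\le u$.

**Jump**$(R)$. On tails, use the lateral model at radius $R$ and the exact model at all other radii. The routine succeeds as soon as a lateral step, called a *jump*, is accepted. It fails if this has not happened after $m$ iterations, where $m$ is specified below.

After a jump with $R\le1/2$ we have
$$\varphi^+\ge1-(1+R^2)^{-1/2}\ge R^2/3.$$

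**Plant**$(v,\rho,N)$. Perform exactly $2N$ iterations. At iteration $k$, define the target radius
$$\delta^*=\begin{cases}\omega^2\rho,&\text{if }\omega\rho\le\delta_{k-1}\le\rho,\\ \omega\rho,&\text{otherwise.}\end{cases}$$
On tails, use the void model if $\delta>\delta^*$, the lateral model if $\delta=\delta^*$, and the exact model if $\delta<\delta^*$. The routine succeeds if, at its end, there is an entry $j$ with

$$f^j\le(1+2\nu)v,\qquad h^j\le\nu\rho^2.\tag{16}$$

The run is divided into *epochs*, indexed by $m=m_0,2m_0,4m_0,\dots$. Here $m_0$ is a sufficiently large integer, depending on $\alpha$, $\Delta$, $p$ and $M$. Put
$$q=1-p,\qquad \kappa=\frac1{32\log_2(1/q)},\qquad r=2^{-8m}.$$

Epoch $m$ opens with

> Descend$(r^2)$; Jump$(r)$; one iteration with exact models; Jump$(2^{-6m})$.

It continues with stages $i=1,\dots,Mm$. Write $i=(t-1)M+s$ with $1\le t\le m$ and $1\le s\le M$, and define
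$$R_i=2^{t-6m},\qquad u_i=\Big(1-\frac s{2M}\Big)\frac{R_i^2}{32},\qquad v_i=\Big(1+\frac sM\Big)\frac{R_i^2}8,$$
$$n_0=8m,\qquad n_i=\lceil(1+\kappa)n_{i-1}\rceil,\qquad\rho_i=2^{-n_i},\qquad N_i=\lceil2^{n_{i-1}/8}\rceil.$$
Stage $i$ consists of

> Descend$(u_i)$; Jump$(R_i)$; Descend$(v_i)$; Plant$(v_i,\rho_i,N_i)$.

If any routine fails, the epoch is abandoned and the next one begins. With $v_0=0$ and $\rho_0=r$, the definitions give

$$\frac{R_i^2}{64}\le u_i\le(1-100\nu)\frac{R_i^2}{32},\qquad\frac{R_i^2}8\le v_i\le\frac{R_i^2}4,\qquad v_i\ge(1+100\nu)v_{i-1}.\tag{17}$$

The next lemma locates the restored points, whatever the outcomes of the coins.

**Lemma 5.2** *The following statements hold in epoch $m$.*

*(a) Every iteration of Jump$(R)$ starts with $\varphi\le R^2$. In stage $i$ it starts with $(1-3\nu)u_i\le\varphi\le u_i$.*

*(b) During Plant in stage $i$, we have $(1-3\nu)v_i\le\varphi\le(1+\nu)v_i$. Every accepted step is short and has radius less than $\rho_{i-1}$.*

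*(c) Throughout the epoch, $\varphi\ge2^{-17m}$.*

*Proof.* The epoch starts with $\varphi\ge r^2$. This is clear for the first epoch, and for later ones it follows from (c) for the preceding epoch.

Consider the opening. Exact steps lower $\varphi$, and the first jump ends with $\varphi\le3r^2/2$. This proves (a) for the opening. At most $2m+1$ exact steps follow the first descent, so
$$\varphi\ge(1-2\nu)^{2m+2}r^2\ge2^{-17m}.$$
The first jump produces an iterate $x^j$ with $f^j<0$ and $h^j=\nu r^2$. The next step is exact, so $f^{j+1}>0$ and $j$ is an entry. By (13) and (14), all later accepted short steps have radius less than $r$. This entry also satisfies (16) with $(v,\rho)=(v_0,\rho_0)$.

Now consider stage $i$. It starts with $\varphi\ge R_1^2/12$ if $i=1$, and with $\varphi\ge(1-3\nu)v_{i-1}\ge(1-3\nu)R_i^2/32$ otherwise. In both cases $\varphi\ge u_i$.

After Descend$(u_i)$ we have $\chi\le R_i$. So the at most $m$ exact steps of Jump lower $\varphi$ by at most
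$$mR_ir\le m2^{-2m}R_i^2\le\nu u_i.$$
This proves (a).

A jump gives $\varphi\ge R_i^2/3\ge v_i$, so Plant starts with $(1-2\nu)v_i\le\varphi\le v_i$. As long as $\varphi$ remains in the range stated in (b), we have $R_i/4\le\chi\le R_i$. The lateral steps are then short, because $\delta^*<r\le\nu R_i/4$. By (13) and (17), every short trial point satisfies
$$f(x)\ge(1-4\nu)(1-3\nu)v_i\ge(1+2\nu)v_{i-1}.$$
The filter contains an entry satisfying (16) for $(v_{i-1},\rho_{i-1})$. By (14), it forbids all short steps of radius at least $\rho_{i-1}$. Hence the total change of $\varphi$ during Plant is at most
$$2N_iR_i\rho_{i-1}\le4\cdot2^{-7m}R_i\le4\cdot2^{-m}R_i^2\le\nu v_i.$$
Induction over the iterations proves (b). Finally, $\varphi\ge(1-3\nu)R_i^2/64$ throughout the stage, which completes the proof of (c). □

The filter never blocks a jump.

**Lemma 5.3** *Given the past, each call of Jump in epoch $m$ fails with probability $p^m$.*

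*Proof.* Since $\varphi\le R^2$, exact models of radius at least $R$ fail the criticality test. So each iteration reaches radius $R$. It remains to show that the lateral trial point $x$ is not forbidden. We have
$$f(x)+h(x)=\varphi-R^2/\nu+\nu R^2<-R^2/(2\nu).$$
We verify (15) for every $j\le k$.

If $x^j$ is the initial point or comes from a short step, then $f^j-h^j>0$. Otherwise $x^j$ comes from a jump of radius $R'$, made from a value $\varphi'>0$. Then
$$f^j-h^j=\varphi'-(1/\nu+\nu)R'^2.$$
There are three cases.

- If $R'\le R/2$, then $f^j-h^j>-R^2/(2\nu)$.
- If $R'=R$, the two jumps belong to stages $i'<i$ with the same $t$. By Lemma 5.2(a),
$$\varphi'-\varphi\ge(1-3\nu)u_{i'}-u_i\ge97\nu R^2/32>2\nu R^2.$$
So $f(x)+h(x)<f^j-h^j$.
- If $R'>R$, the earlier jump belongs to a previous epoch. Then $R'\ge2^{-4m}$ and $R\le2^{-5m}$, so $h(x)<(1-\alpha)h^j$.

Thus the routine fails only if the $m$ coins for radius $R$ all show heads. □

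Each entry slows the algorithm enough to make the creation of the next one very likely.

**Lemma 5.4** *Given the past, each call of Plant in epoch $m$ fails with probability at most $\exp(-q^{4\ell+2}2^{m/2})$.*

*Proof.* Consider stage $i$, and split its $2N_i$ planting iterations into consecutive pairs. Call a pair *favorable* if, in both iterations, all coins for radii in $[\omega^2\rho_i,\rho_{i-1})$ show tails. Each iteration has $n_i-n_{i-1}+2\ell\le\kappa n_{i-1}+2\ell+1$ such radii. So the pairs are independently favorable, with probability at least
$$q^{2\kappa n_{i-1}+4\ell+2}=q^{4\ell+2}2^{-n_{i-1}/16}.$$
The probability that none is favorable is at most $\exp(-q^{4\ell+2}2^{n_{i-1}/16})$, and $n_{i-1}\ge8m$. It therefore suffices to show that a favorable pair ensures success.

Suppose that after a favorable pair no entry satisfies (16) for $(v_i,\rho_i)$. Let $k$ be either iteration of the pair. By Lemma 5.2(b), the radius $\delta^*$ is reached. We claim that its lateral trial point $x$ is accepted.

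If an entry $j<k$ forbade $x$, then (15) would give
$$h^j\le\frac{\nu\delta^{*2}}{1-\alpha}<\nu\rho_i^2,\qquad f^j\le f(x)+h(x)+h^j\le\varphi+\nu\rho_i^2\le(1+2\nu)v_i.$$
This entry would satisfy (16), contrary to our assumption.

Next we check $\mathcal R_k$. If $\delta_{k-1}\ge\omega\rho_i$, then $\delta^*\le\omega\delta_{k-1}$, so $h(x)<(1-\alpha)h^k$. Otherwise $\delta_{k-1}\le\delta^*/2$, and (12) gives
$$f^k-h^k\ge\varphi-2\delta_{k-1}^2/\nu\ge\varphi-\delta^{*2}/(2\nu)>f(x)+h(x).$$
By (15), the claim follows.

At least one iteration $k$ of the pair has $\omega\rho_i\le\delta_{k-1}\le\rho_i$. Indeed, if the first does not, then it accepts the radius $\omega\rho_i$, and the second does. For this $k$, (12) gives
$$f^k\le\varphi-\delta_{k-1}^2/\nu<\varphi-\delta^{*2}/\nu=f^{k+1}.$$
So $k$ is an entry with $f^k\le(1+\nu)v_i$ and $h^k\le\nu\rho_i^2$. It satisfies (16), which is a contradiction. □

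### 5.3 The lower bound

We can now prove the main result.

**Theorem 5.5** *Fix the parameters of Algorithm 1, either filter rule, $p\in(0,1)$ and $a>0$. There are a problem in $\mathbb R^3$, a feasible initial point and random linear models, depending on the past, with the following properties.*

*(a) The objective and the single equality constraint are quadratic, and the feasible set is a sphere. The minimizer is unique and satisfies the linear independence constraint qualification and the second-order sufficient condition.*

*(b) Restoration is by orthogonal projection, the trust-region subproblems are solved exactly, and A1–A4 hold. Each model is the first-order Taylor model with conditional probability at least $p$.*

*(c) Almost surely, $T_\epsilon\ge\exp(\epsilon^{-a})$ for all sufficiently small $\epsilon$.*

*If all models are replaced by first-order Taylor models, then $T_\epsilon=O(\log(1/\epsilon))$.*

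*Proof.* Choose $M$ with $(1+\kappa)^M\ge2^{18(a+1)}$. Suppose first that $\mu$, $\beta$ and $\Delta$ are as at the start of this section. Only (c) remains to be proved.

By Lemmas 5.3 and 5.4, epoch $m$ is abandoned with probability at most
$$(Mm+2)p^m+Mm\exp(-q^{4\ell+2}2^{m/2}).$$
These numbers are summable. So, almost surely, all sufficiently late epochs are completed. For large $m$, a completed epoch contains at least
$$N_{Mm}\ge2^{\,m(1+\kappa)^{Mm-1}}\ge\exp\big((1+\kappa)^{Mm}\big)\ge\exp\big(2^{18(a+1)m}\big)$$
iterations. By Lemma 5.2(c), $\chi(z^k)>2^{-9m}$ from the start of the run to the end of epoch $m$.

Given a small $\epsilon$, let $m$ be the largest epoch index with $2^{-9m}\ge\epsilon$. Then $2^{18m}>1/\epsilon$, and so $T_\epsilon\ge\exp(\epsilon^{-(a+1)})$.

For general parameters, replace the functions $f$ and $c$ in (11) by $\zeta f(x/\varrho)$ and $\zeta c(x/\varrho)$. Function values are multiplied by $\zeta$, lengths by $\varrho$, and $\pi$ and $\chi$ by $\zeta/\varrho$. The run on the new problem thus corresponds to a run on (11) with parameters
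$$\beta\zeta/\varrho,\qquad\mu\zeta/\varrho^2,\qquad\Delta/\varrho$$
in place of $\beta$, $\mu$ and $\Delta$. Take $\zeta=\nu\varrho^2/\mu$, and let $\varrho/\Delta$ be a large power of two. These three parameters then have the required form. The constant factor in $\chi$ is absorbed by lowering the exponent from $a+1$ to $a$. □

The stopping test of [9] does not shorten this run. With tolerance $\varepsilon$, it applies only when $\mu\pi<\delta\le\varepsilon$. Lateral and void models never satisfy this condition, and an exact model satisfies it only when $\chi(z^k)<\varepsilon/\mu$. So the algorithm cannot stop before iteration $T_{\varepsilon/\mu}$. Each iteration evaluates $f$ at least once, so the lower bound also applies to function evaluations.

## 6 Conclusions

For the single-radius algorithm and under A1–A4, the convergence results of [9] extend to models that are accurate with any fixed positive probability. This extension has an exponential cost. For each $p\in(0,1)$, every admissible instance has an almost sure bound $\exp(\epsilon^{-a})$ on the number of outer iterations, and no exponent $a$ works for all instances. The lower bound already holds for a quadratic problem on a sphere with a nondegenerate minimizer. An infeasibility bound of order $\epsilon^2$, with a problem-dependent constant and an initial point that satisfies it, restores an expected complexity of $O(\epsilon^{-2})$.

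Two restrictions remain. The inaccurate models in the example adapt to the history, as the framework of [1] permits, and we do not show that any particular sampling scheme produces them. Also, Theorems 3.7 and 4.1 do not cover versions of the algorithm in which the sampling radius may be much smaller than the trust-region radius.

## References

[1] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.*, 24:1238–1264, 2014.

[2] A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

[3] L. F. Bueno and J. M. Martínez. On the complexity of an inexact restoration method for constrained optimization. *SIAM J. Optim.*, 30:80–101, 2020.

[4] L. Cao, A. S. Berahas, and K. Scheinberg. First- and second-order high probability complexity bounds for trust-region methods with noisy oracles. arXiv:2205.03667, 2022.

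[5] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 169:337–375, 2018.

[6] C. M. Chin and R. Fletcher. On the global convergence of an SLP-filter algorithm that takes EQP steps. *Math. Program.*, 96:161–177, 2003.

[7] N. Echebest, M. L. Schuverdt, and R. P. Vignau. An inexact restoration derivative-free filter method for nonlinear programming. *Comput. Appl. Math.*, 2015. DOI 10.1007/s40314-015-0253-0.

[8] N. Felice, S. Shashaani, and L. Roberts. Adaptive sampling trust region optimization for derivative-free stochastic functions and deterministic equality constraints. arXiv:2608.15894, 2026.

[9] P. S. Ferreira, E. W. Karas, M. Sachine, and F. N. C. Sobral. Global convergence of a derivative-free inexact restoration filter algorithm for nonlinear programming. *Optimization*, 66:271–292, 2017.

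[10] R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Math. Program.*, 91:239–269, 2002.

[11] C. C. Gonzaga, E. W. Karas, and M. Vanti. A globally convergent filter method for nonlinear programming. *SIAM J. Optim.*, 14:646–669, 2003.

[12] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Complexity and global rates of trust-region methods based on probabilistic models. *IMA J. Numer. Anal.*, 38:1579–1597, 2018.

[13] E. W. Karas, A. P. Oening, and A. A. Ribeiro. Global convergence of slanting filter methods for nonlinear programming. *Appl. Math. Comput.*, 200:486–500, 2008.

[14] B. Morini and S. Rebegoldi. Inexact restoration via random models for unconstrained noisy optimization. arXiv:2402.12069, 2024.

[15] A. A. Ribeiro, E. W. Karas, and C. C. Gonzaga. Global convergence of filter methods for nonlinear programming. *SIAM J. Optim.*, 19:1231–1249, 2008.

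[16] D. Williams. *Probability with Martingales.* Cambridge University Press, 1991.
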